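# The Largest Source Domains for Sparse Bounded Component Analysis under Local Dominance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bounded Component Analysis separates $p$ sources from noiseless mixtures when the source vectors lie in the unit $\ell_1$-norm ball and each source is, at some instants, active alone at its peak amplitude. We keep the second assumption and determine how far the ball can be enlarged, among domains closed under sign changes and attenuation of individual sources. For permutation invariant domains, no method can guarantee separation once the Euclidean radius exceeds $1+O(\log\log p/\log p)$, whereas the volume ratio criterion succeeds on domains that come arbitrarily close to the unit Euclidean ball. The limiting radius is exactly one if and only if $p\in\{2,4,8\}$. The main tool is a construction of orthogonal matrices whose rows and columns all nearly reproduce an arbitrary magnitude profile. Without permutation invariance, the largest squared radius that permits identification is $(\frac12+o(1))\ln p$, while the volume ratio criterion stops at $\frac1e\ln p+O(1)$.**

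***Index Terms*—Bounded Component Analysis, Sparse Source Separation, Identifiability, Local Dominance, Orthogonal Designs**

## I. Introduction

Bounded Component Analysis (BCA) uses the geometry of the source domain in place of statistical independence [1], [2]. Its sparse version (SBCA), due to Babatas and Erdogan [3], rests on two assumptions. The source vectors lie in the unit $\ell_1$-norm ball, and the record contains the locally dominant samples $\pm\mathbf e_1,\dots,\pm\mathbf e_p$. Under these assumptions, every global maximum of a volume ratio is a perfect separator.

Later work has mainly changed the second assumption. Polytopic Matrix Factorization covers many domains by requiring the convex hull of the samples to contain the largest ellipsoid inscribed in the domain [4]; see also [5], [6]. Such conditions need samples spread throughout the domain. Local dominance needs only $2p$ samples and leaves the others free. This article asks how much freedom those other samples can be given.

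One direction is easy. The proof in [3] uses the $\ell_1$-norm only as an upper bound for the $\ell_2$-norm, so it extends to domains inside the Euclidean ball that touch the sphere only at $\pm\mathbf e_j$. A related idea underlies ellipsoidal rounding for separable nonnegative factorization [7].

The converse is the difficult direction. Rotation invariance excludes domains that contain the *whole* Euclidean ball. A domain of compressible vectors, however, may leave the ball only near the rearrangements of one magnitude profile. To exclude it, we need an entire ambiguous basis that follows this profile. Hadamard matrices provide flat profiles, and orthogonal designs provide profiles with few levels [8]. By the Hurwitz–Radon theorem, a design of order $n$ has at most $2\log_2n+2$ variables, whereas rounding a general profile to relative precision $\delta$ produces about $\delta^{-1}\log n$ levels. Approximation of the flat profile is studied in [9]. We know of no earlier result for arbitrary profiles, or on the largest domain for SBCA.

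All results concern real, noiseless mixtures and domains closed under sign changes and attenuation of individual sources. They are as follows.

- An identifiable permutation invariant domain has Euclidean radius at most $1+O(\log\log p/\log p)$ (Theorems 2 and 3). The easy extension of [3] is therefore asymptotically optimal among all methods.
- For such domains, the radius is at most $\sqrt2$ in every dimension, and it can exceed one exactly when $p\notin\{2,4,8\}$ (Theorem 1).
- Without permutation invariance, the largest identifiable squared radius is $(\frac12+o(1))\ln p$ (Theorem 4). For the volume ratio criterion it is $\frac1e\ln p+O(1)$ (Theorem 5), so in this class the criterion is strictly suboptimal.

Section II gives the setup. Sections III and IV treat domains with and without permutation invariance. Section V contains two examples, and Section VI concludes.

| Notation | Explanation |
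|---|---|
| $\mathcal B_1$ | unit $\ell_1$-norm ball in $\mathbb R^p$, where $p\ge2$ |
| $\mathbf{Co}\,\mathcal A$ | convex hull of $\mathcal A$ |
| $\rho(\mathcal D)$ | largest Euclidean norm of a point of $\mathcal D$ |
| $\otimes$, $\oplus$ | Kronecker product, block diagonal sum |
| $\mathbf\Omega_h$ | a Hadamard matrix of order $h$ |

TABLE I: Notation.

## II. Source Separation Setup

### A. Source Domains

- A *domain* is a compact set $\mathcal D\subseteq[-1,1]^p$ that contains $\mathbf e_1,\dots,\mathbf e_p$ and has the following property: if $\mathbf x\in\mathcal D$ and $|u_i|\le|x_i|$ for all $i$, then $\mathbf u\in\mathcal D$. It is *exchangeable* if it is invariant under coordinate permutations. Convexity is not required, so all $\ell_r$ balls with $r>0$ are included.
- The source samples $\mathcal S=\{\mathbf s(1),\dots,\mathbf s(L)\}$ lie in $\mathcal D$.
- The mixtures are $\mathbf y(n)=\mathbf H\mathbf s(n)$, where $\mathbf H\in\mathbb R^{q\times p}$ has full column rank.
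- A separator $\mathbf W\in\mathbb R^{p\times q}$ has overall map $\mathbf G=\mathbf{WH}$ and output set $\mathcal Z=\mathbf G\mathcal S$. It is *perfect* if $\mathbf G$ is *monomial*, that is, a permutation matrix times an invertible diagonal matrix.

**Assumption I (local dominance):** $\mathcal S$ contains $\pm\mathbf e_1,\dots,\pm\mathbf e_p$.

A model satisfying these conditions is *admissible*. The domain is *identifiable* if any two admissible models with the same mixtures have mixing matrices that differ by a monomial right factor. No algorithm can guarantee separation on a domain that is not identifiable.

The objective of [3] extends to $\mathcal D$ as

$$J_{\mathcal D}(\mathbf W)=\frac{\sqrt{\det\hat{\mathbf R}(\mathcal Z)}}{\big(\min\{t>0:\mathcal Z\subseteq t\mathcal D\}\big)^p}, \tag{1}$$

where $\hat{\mathbf R}$ is the sample covariance. We set $J_{\mathcal D}=0$ if $\mathbf G$ is singular or no such $t$ exists. The criterion is *exact on* $\mathcal D$ if all its global maxima are perfect separators in every admissible model. The theorem of [3] states exactness on $\mathcal B_1$.

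### B. Matrix Formulation

**Lemma 1:**

(a) $\mathcal D$ is identifiable if and only if every invertible $\mathbf G$ for which both $\mathbf G$ and $\mathbf G^{-1}$ have all columns in $\mathcal D$ is monomial.

(b) The criterion is exact on $\mathcal D$ if and only if every $\mathbf G$ with columns in $\mathcal D$ and $|\det\mathbf G|\ge1$ is a signed permutation. In particular, exactness implies identifiability.

*Proof:* (a) Two admissible models with the same mixtures satisfy $\mathbf H'=\mathbf{HG}$ and $\mathbf s(n)=\mathbf G\mathbf s'(n)$ for an invertible $\mathbf G$. Assumption I puts the columns of $\mathbf G$ and $\mathbf G^{-1}$ in $\mathcal D$. Conversely, any such $\mathbf G$ gives the two admissible factorizations

$$\mathbf I\,[\,\mathbf I,\,-\mathbf I,\,\mathbf G,\,-\mathbf G\,]=\mathbf G\,[\,\mathbf G^{-1},\,-\mathbf G^{-1},\,\mathbf I,\,-\mathbf I\,]. \tag{2}$$

(b) The numerator of (1) is a positive constant times $|\det\mathbf G|$. Up to scale, maximizing (1) therefore means maximizing $|\det\mathbf G|$ subject to $\mathbf G\mathcal S\subseteq\mathcal D$. The identity is feasible, and every feasible matrix has its columns in $\mathcal D$. This proves sufficiency.

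For necessity, take $\mathcal S=\{\pm\mathbf e_j\}$. If all maximizers are monomial, then the maximum is one and only signed permutations attain it.

The last statement follows because one of $\mathbf G,\mathbf G^{-1}$ has determinant of magnitude at least one. ∎

**Lemma 2:** The criterion is exact on $\mathcal D$ in each of the following cases.

(a) Every point of $\mathcal D$ other than $\pm\mathbf e_j$ has Euclidean norm less than one.

(b) $\mathcal D=\mathbf{Co}(\mathcal B_1\cup\mathcal V)$, and $|\det\mathbf G|<1$ for every $\mathbf G$ with columns in $\mathcal V\cup\{\pm\mathbf e_j\}$ and at least one column in $\mathcal V$.

*Proof:* Let $\mathbf G$ have columns in $\mathcal D$ and $|\det\mathbf G|\ge1$. In case (a), Hadamard's inequality forces all columns to have unit norm, as in [3], so $\mathbf G$ is a signed permutation.

In case (b), write each column as a convex combination of points of $\mathcal V\cup\{\pm\mathbf e_j\}$ and expand the determinant. Any positive weight on $\mathcal V$ would give $|\det\mathbf G|<1$. Hence all columns lie in $\mathcal B_1$, and (a) applies. ∎

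### C. Tools

We use two published facts repeatedly.

- **(F1)** A Hadamard matrix of order $4m^4$ exists for every integer $m\ge1$. The odd case is proved in [10], and Kronecker products with $\mathbf\Omega_2$ give the rest.
- **(F2)** Let $(a_i)$ and $(b_i)$ be nonincreasing, and let every partial sum of $(a_i)$ be at most the corresponding partial sum of $(b_i)$. Then $\sum f(a_i)\le\sum f(b_i)$ for every convex nondecreasing $f$ [11].

We also use the rank-one Hadamard blocks introduced by Kharaghani [12]. Let $M$ be a power of two, let $\mathbf u_l$ be the columns of $\mathbf\Omega_M$, and put $\mathbf\Pi_l=\mathbf u_l\mathbf u_l^T/M$. For orthogonal matrices $\mathbf O_1,\dots,\mathbf O_M$ of the same order, define

$$\operatorname{mix}(\mathbf O_1,\dots,\mathbf O_M)=\sum_{l=1}^M\mathbf\Pi_l\otimes\mathbf O_l. \tag{3}$$

The $\mathbf\Pi_l$ are mutually orthogonal projections with sum $\mathbf I$ and entries $\pm1/M$. This gives three properties:

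- The matrix (3) is orthogonal, and it is skew-symmetric if all $\mathbf O_l$ are.
- It commutes with $\mathbf I\otimes\mathbf U$ if all $\mathbf O_l$ commute with $\mathbf U$.
- If the $\mathbf O_l$ have disjoint supports, each nonzero entry $v$ of each $\mathbf O_l$ is replaced by an $M\times M$ array with entries $\pm v/M$.

An orthogonal matrix is *flat of weight* $s$ if each column has $s$ nonzero entries, all of magnitude $s^{-1/2}$.

## III. Exchangeable Domains

A vector is *dominated by* $\mathbf x$ if its nonzero entries can be matched to distinct entries of $\mathbf x$ of at least the same magnitude. A square matrix $\mathbf A$ of order at most $p$ is an *$\mathbf x$-design of gain* $\alpha$ if $\mathbf A^T\mathbf A=\alpha^2\mathbf I$ and all its rows and columns are dominated by $\mathbf x$.

An output with response vector $\mathbf g$ has signal to interference ratio (SIR) $g_j^2/\sum_{i\ne j}g_i^2$ for source $j$.

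**Lemma 3:** Let $\mathcal D$ be exchangeable and $\mathbf x\in\mathcal D$. If an $\mathbf x$-design of gain $\alpha>1$ exists, then $\mathcal D$ is not identifiable. Moreover, there are two admissible models with the same $4p$ mixtures such that no separator recovers all sources with SIR above $(\alpha+1)/(\alpha-1)$ in both.

*Proof:* The orthogonal matrix $\mathbf G=(\mathbf A/\alpha)\oplus\mathbf I$ has its rows and columns in $\mathcal D$, so (2) gives two admissible models.

Define $\phi\in(0,\pi/4)$ by $\cos2\phi=1/\alpha$, so that $\cot^2\phi=(\alpha+1)/(\alpha-1)$. The line through $\mathbf e_1$ makes an angle of at least $2\phi$ with every column of $\mathbf G$. A row of $\mathbf W$ with SIR above $\cot^2\phi$ for source 1 of the first model is within angle $\phi$ of that line. It therefore reaches this SIR for no source of the second model. The other $p-1$ rows can serve at most one source each. ∎

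Both models in this proof have orthogonal mixing matrices and uncorrelated sources of equal power. Knowing these properties in advance would not remove the ambiguity.

### A. Bounds in Every Dimension

We first derive what follows from classical orthogonal designs. Let $R_p$ be the supremum of $\rho(\mathcal D)$ over identifiable exchangeable domains.

**Theorem 1:**

(a) $1\le R_p\le\sqrt2$ for all $p$.

(b) If $p$ is a power of two, every identifiable convex exchangeable domain has radius at most $\sqrt{(1+\sqrt2)/2}<1.1$.

(c) $R_p=1$ for $p\in\{2,4,8\}$. For every other $p\ge2$, the criterion is exact on some convex exchangeable domain of radius greater than one.

*Proof:* For the upper bounds, choose $\mathbf x\in\mathcal D$ nonnegative and nonincreasing with $\|\mathbf x\|_2=\rho(\mathcal D)$.

(a) The domain $\mathcal B_1$ gives $R_p\ge1$. Let $t=\lfloor\log_2p\rfloor$, and for $1\le l\le t$ put

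$$\mathbf N_l=\begin{bmatrix}1&1\\1&-1\end{bmatrix}^{\otimes(l-1)}\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}\otimes\mathbf I_{2^{t-l}}.$$

These matrices are skew-symmetric, anticommute, have disjoint supports, and satisfy $\mathbf N_l^2=-2^{l-1}\mathbf I$. The design $\mathbf A=c_0\mathbf I+\sum_lc_l\mathbf N_l$ (see [8]) therefore satisfies $\mathbf A^T\mathbf A=\alpha^2\mathbf I$ with $\alpha^2=c_0^2+\sum_l2^{l-1}c_l^2$. Each row and column has one entry $c_0$ and $2^{l-1}$ entries $\pm c_l$.

With $c_l=x_{2^l}$, this is an $\mathbf x$-design, and

$$\|\mathbf x\|_2^2\le x_1^2+\sum_{l=1}^t2^lx_{2^l}^2\le2\alpha^2.$$

Lemma 3 gives $\alpha\le1$.

(b) Let $\mathbf E$ be the projection that averages over the blocks $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$. By convexity, $\mathbf{Ex}\in\mathcal D$. Taking the $c_l$ to be the block averages gives an $\mathbf{Ex}$-design with $\alpha^2=\mathbf x^T\mathbf{Ex}$.

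Let $\mathbf 1_n$ be the indicator vector of $\{1,\dots,n\}$. For $n\le m$, we have $\mathbf 1_n^T\mathbf E\mathbf 1_m=n$ unless $n$ and $m$ lie in the same block $(b,2b]$. In that case,

$$\mathbf 1_n^T\mathbf E\mathbf 1_m\ge b+(n-b)^2/b\ge2(\sqrt2-1)n.$$

Since $\mathbf x$ is a nonnegative combination of the $\mathbf 1_n$, we obtain $\alpha^2\ge2(\sqrt2-1)\|\mathbf x\|_2^2$. Lemma 3 again applies.

(c) For $p=2,4,8$, left multiplication by $\mathbf x$ in the complex numbers, quaternions or octonions is an $\mathbf x$-design of gain $\|\mathbf x\|_2$. Thus $R_p=1$.

For other $p$, let $\mathbf x$ be a positive unit vector proportional to a vector of algebraically independent numbers. Let $\mathcal V$ consist of its signed permutations. Suppose that $\mathbf G$ has columns in $\mathcal V\cup\{\pm\mathbf e_j\}$, at least one of them in $\mathcal V$, and that $|\det\mathbf G|=1$. Then $\mathbf G$ is orthogonal. Points of $\mathcal V$ have no zero entries, so all columns lie in $\mathcal V$.

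Replace each $x_i$ in $\mathbf G$ by an indeterminate $\xi_i$. The entries of $\mathbf G(\boldsymbol\xi)^T\mathbf G(\boldsymbol\xi)-\|\boldsymbol\xi\|_2^2\mathbf I$ are integer quadratic forms that vanish at $\mathbf x$, so they vanish identically. Hence the bilinear map $\mathbf G(\boldsymbol\xi)\mathbf v$ satisfies $\|\mathbf G(\boldsymbol\xi)\mathbf v\|_2=\|\boldsymbol\xi\|_2\|\mathbf v\|_2$. By Hurwitz's theorem [8], this requires $p\in\{1,2,4,8\}$, a contradiction.

The finitely many determinants in question thus have magnitude less than one. This remains true for $\lambda\mathcal V$ with some $\lambda>1$ satisfying $\lambda\|\mathbf x\|_\infty\le1$. Apply Lemma 2(b) to $\mathbf{Co}(\mathcal B_1\cup\lambda\mathcal V)$. ∎

### B. The Asymptotic Limit

The extra room found in Theorem 1(c) disappears in high dimensions, uniformly over all domain shapes.

**Theorem 2:** There is an absolute constant $C$ such that the following holds for all sufficiently large $p$, with $\varepsilon_p=C\ln\ln p/\ln p$. For every $\mathbf x\in\mathbb R^p$ there is an $\mathbf x$-design of order at least $(1-\varepsilon_p)p$ and gain at least $(1-\varepsilon_p)\|\mathbf x\|_2$.

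Together with Lemma 3, this gives the main converse.

**Theorem 3:** $R_p=1+O(\ln\ln p/\ln p)$. If $p$ is sufficiently large, $\mathcal D$ is exchangeable and $\alpha=(1-\varepsilon_p)\rho(\mathcal D)>1$, then no rule for choosing a separator from the mixtures guarantees SIR above $(\alpha+1)/(\alpha-1)$ for all sources in all admissible models.

### C. Proof of Theorem 2

We represent the largest entries of $\mathbf x$ by a symmetric matrix built from anticommuting generators. The other entries may have too many levels for that method. We represent them by a skew-symmetric matrix built with (3), chosen to commute with the first.

Assume that $x_1\ge\dots\ge x_p\ge0$ and $\|\mathbf x\|_2=1$. The *energy* of a set of entries is the sum of their squares. Let $r$ be the largest power of two with $r^{81r}\le p$, so that $r$ has order $\ln p/\ln\ln p$. Put

$$\delta=1/r,\quad M=r^4,\quad w=r^{9r},\quad \kappa=7\log_2r,\quad K=r(\kappa+1),\quad d=2^K4^\kappa.$$

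For sufficiently large $p$,

$$p\ge w^9,\qquad \log_2p\le r^2,\qquad r^4\le d\le r^{9r},\qquad (2r)!\le r^{2r}. \tag{4}$$

**Step 1: The head.** Starting at the first coordinate, form $r$ consecutive blocks of each of the sizes $1,4,\dots,4^\kappa$. Block $b$ has size $4^{j_b}$ and ends at index $t_b$. The total length satisfies $r^{15}\le t_K\le2r^{15}<p/2$.

Round each block down to its last entry $y_b=x_{t_b}$, as in Birgé's histogram [13]. Blocks of size one lose nothing, and the others satisfy $4^{j_b}\le4\delta t_{b-1}$. With $x_{p+1}=0$, the lost energy is at most

$$4\delta\sum_{b>r}t_{b-1}(y_{b-1}^2-y_b^2)\le4\delta\sum_{i=1}^pi(x_i^2-x_{i+1}^2)=4\delta. \tag{5}$$

Consider the real Clifford algebra with $K$ anticommuting generators of square $+1$, in its basis of $2^K$ monomials. Left multiplications by the generators are anticommuting symmetric signed permutation matrices $\mathbf\Gamma_1,\dots,\mathbf\Gamma_K$ with disjoint supports.

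Let $\mathbf C$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere, so that $\mathbf C^2=4\mathbf I$. Define the symmetric matrix of order $d$

$$\mathbf U=\sum_{b=1}^Ky_b\,\mathbf\Gamma_b\otimes\mathbf C^{\otimes j_b}\otimes\mathbf I_{4^{\kappa-j_b}}.$$

Its summands anticommute and have disjoint supports. Hence $\mathbf U^2=\eta^2\mathbf I$ with $\eta^2=\sum_b4^{j_b}y_b^2$, and the nonzero magnitudes in each column are exactly those of the rounded head.

Take the Kronecker products of a right multiplication by a Clifford monomial with a translation matrix of the group $(\mathbb Z_2^2)^\kappa$. These are $d$ signed permutation matrices $\mathbf T_1,\dots,\mathbf T_d$ with disjoint supports. They commute with $\mathbf U$, because left and right multiplications commute and $\mathbf C$ commutes with all permutations. Each $\mathbf T_g$ has square $\pm\mathbf I$, so it is symmetric or skew-symmetric.

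**Step 2: The tail.** The tail consists of the indices $t_K<i\le(1-4\delta)p$ with $x_i^2\ge\delta/p$. Let $\tau$ be its energy. The entries after position $(1-4\delta)p$ have energy at most $5\delta$, and the entries below the threshold have energy at most $\delta$. Thus (5) gives

$$\eta^2+\tau\ge1-10\delta. \tag{6}$$

If $\tau<6\delta$, set $\beta=0$ and discard the tail. Otherwise set $\beta^2=\tau-5\delta\ge\delta$, and define

$$\mathcal M=\{c2^a:\ c,a\in\mathbb Z,\ r\le c<2r,\ a\ge0\},\qquad \theta_m=\frac{\beta}{2Mm^2}\quad(m\in\mathcal M).$$

Tail entries satisfy $x_i^2\le r^{-15}\le\theta_r^2$, and consecutive elements of $\mathcal M$ have ratio at most $1+\delta$. Rounding each tail entry down to the nearest $\theta_m$ therefore retains energy at least $(1+\delta)^{-4}\tau\ge\beta^2+\delta$.

Every level that occurs has $\theta_m\ge\frac14\sqrt{\delta/p}$, which implies

$$m^4\le4pr/M^2\le p/M. \tag{7}$$

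By (4), at most $r^3$ elements of $\mathcal M$ satisfy $m^4\le p/M$.

Divide the entries at level $\theta_m$ into groups of size $4Mm^4$, leaving at most one incomplete group at each level. A complete group has energy $\beta^2/M$. The number of complete groups is therefore at least

$$(\beta^2+\delta)M/\beta^2-r^3\ge M.$$

Keep exactly $M$ of them, with parameters $m_1,\dots,m_M$. Counting their entries gives

$$\sum_{l=1}^M4Mm_l^4\le(1-4\delta)p. \tag{8}$$

**Step 3: The order of the matrix.** Let $2^{a_*}$ be the largest power of two whose fourth power is at most $p/(Mw^4)$. Put $\Lambda=8\big((2r)!\,2^{a_*}\big)^4$. By (4),

$$Mw^2d\Lambda\le8r^{17r}p/w^2\le\delta p.$$

Let $N$ be the largest multiple of $\Lambda$ for which $n=Mw^2dN\le p$. Then $n\ge(1-\delta)p$ and $N\ge(r-1)\Lambda$.

Call $\nu\in\mathcal M$ *available* if $\nu^4\le p/(Mw^4)$. For such $\nu$ and $s=4\nu^4$, the number $2s$ divides $\Lambda$. Consequently $N/s$ is even and $s\le\delta N$.

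**Step 4: A supply of disjoint flat matrices.** Fix an available $\nu$ and one of the matrices $\mathbf T_g$. Split $N$ indices into $N/s$ blocks of size $s=4\nu^4$. The complete graph on these blocks has even order, so it decomposes into $N/s-1$ perfect matchings.

For one matching, form a matrix $\mathbf F$ of order $N$ as follows. For every matched pair $i<j$, place $\mathbf\Omega_s/\sqrt s$ in block $(i,j)$ and $\pm\mathbf\Omega_s^T/\sqrt s$ in block $(j,i)$. These Hadamard matrices exist by (F1). Choose the common sign so that $\mathbf T_g\otimes\mathbf F$ is skew-symmetric.

We call $\mathbf T_g\otimes\mathbf F$ an *atom* with parameter $\nu$. It is flat of weight $s$ and commutes with $\mathbf U\otimes\mathbf I_N$. Its support is disjoint from that of $\mathbf U\otimes\mathbf I_N$, because $\mathbf F$ has zero diagonal.

We assign at most one parameter to each $\mathbf T_g$. All resulting atoms then have disjoint supports, and each $\mathbf T_g$ in use supplies total weight $N-s\ge(1-\delta)N$.

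The groups of Step 2 request atoms as follows:

- If $m_l<rw$, group $l$ requests one atom with parameter $m_l$.
- If $m_l\ge rw$, it requests $w^2$ atoms with parameter $m_l/w$. This parameter belongs to $\mathcal M$ because $w$ is a power of two.

These parameters are available, by (4) in the first case and (7) in the second. By (4) and (8), the total requested weight is at most

$$4Mr^4w^4+\frac{(1-4\delta)p}{Mw^2}\le\frac{(1-3\delta)p}{Mw^2}\le(1-\delta)^2dN.$$

There are at most $r^3$ distinct parameters, and each leaves at most one $\mathbf T_g$ partly used. The requests therefore need at most $(1-\delta)d+r^3\le d$ of the matrices $\mathbf T_g$. All requests can thus be met with distinct atoms.

**Step 5: Assembly.** For a group of the first kind, let $\mathbf O_l$ be the Kronecker product of $\mathbf I_{w^2}$ with its atom. For a group of the second kind, let $\mathbf O_l$ be the mix (3) of its $w^2$ atoms. In both cases $\mathbf O_l$ is skew-symmetric and flat of weight $4m_l^4$. The $\mathbf O_l$ have disjoint supports. Put

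$$\mathbf V=\beta\operatorname{mix}(\mathbf O_1,\dots,\mathbf O_M),\qquad \tilde{\mathbf U}=\mathbf I_{Mw^2}\otimes\mathbf U\otimes\mathbf I_N,\qquad \mathbf A=\tilde{\mathbf U}+\mathbf V,$$

with $\mathbf V=\mathbf 0$ if the tail was discarded.

For each $l$, a column of $\mathbf V$ receives $4Mm_l^4$ entries of magnitude $\theta_{m_l}$. These are exactly the rounded entries of group $l$. The supports of $\tilde{\mathbf U}$ and $\mathbf V$ are disjoint, so every column of $\mathbf A$ is dominated by $\mathbf x$. The same holds for the rows, since $|A_{ij}|=|A_{ji}|$.

Finally, $\tilde{\mathbf U}$ is symmetric, $\mathbf V$ is skew-symmetric, and they commute. Therefore

$$\mathbf A^T\mathbf A=\tilde{\mathbf U}^2-\mathbf V^2=(\eta^2+\beta^2)\mathbf I.$$

In both cases of Step 2, $\beta^2\ge\tau-6\delta$, so (6) gives $\eta^2+\beta^2\ge1-16/r$. The order of $\mathbf A$ is $n\ge(1-1/r)p$. ∎

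## IV. Domains Without Exchangeability

If different sources may have different amplitude limits while they are active together, the radius can grow with $p$. In this setting we obtain the leading constant both for identifiability and for the volume ratio.

### A. The Identifiability Limit

**Theorem 4:** The domain

$$\mathcal D_*=\mathcal B_1\cup\{\mathbf s:\ |s_i|\le(2i)^{-1/2}\text{ for all }i\}$$

is identifiable for every $p$. The supremum of $\rho(\mathcal D)^2$ over all identifiable domains is $(\frac12+o(1))\ln p$.

The upper bound needs another consequence of (3).

**Lemma 4:** Fix $k$ and $\gamma>0$. For all sufficiently large real $h_0$ and every doubly stochastic $k\times k$ matrix $\mathbf B$, there are an integer $h\le h_0$ and an orthogonal matrix $\mathbf Q$ of order $kh$ with the following property. Every entry of its $h\times h$ block $(a,b)$ has square at most $(B_{ab}+\gamma)/h_0$.

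*Proof:* Choose a power of two $M$ with $k!+15M^{3/4}\le\gamma M/2$. By Birkhoff's theorem, $\mathbf B$ is a convex combination of permutation matrices. Rounding the weights gives a list of $M$ permutation matrices that uses position $(a,b)$ a total of $n_{ab}\le MB_{ab}+k!$ times.

Let $m$ be the largest multiple of $M!$ with $h=4Mm^4\le h_0$. For a position with $n_{ab}>0$, put $c=\lceil n_{ab}^{1/4}\rceil$ and $s=4(m/c)^4$. The Kronecker products of the $c^4$ cyclic shifts of order $c^4$ with $\mathbf\Omega_s/\sqrt s$ are flat orthogonal matrices of order $4m^4$ with disjoint supports. Replace the $n_{ab}$ ones at position $(a,b)$ in the list by distinct such matrices, and replace zeros by zero blocks.

This produces $M$ orthogonal matrices with disjoint supports. Let $\mathbf Q$ be their mix, with rows and columns grouped by block index. A squared entry in block $(a,b)$ is at most

$$\frac1{M^2s}=\frac{c^4}{Mh}\le\frac{n_{ab}+15M^{3/4}}{Mh}\le\frac{B_{ab}+\gamma/2}{h}.$$

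The claim follows because $h/h_0\to1$, independently of $\mathbf B$. ∎

*Proof of Theorem 4, identifiability of $\mathcal D_*$:* Let $\mathbf G$ and $\mathbf G^{-1}$ have their columns in $\mathcal D_*$. Suppose that column $j$ of $\mathbf G$ lies in $\mathcal B_1$. The identity $\sum_i(\mathbf G^{-1})_{ji}G_{ij}=1$ forces $|(\mathbf G^{-1})_{ji}|=1$ for some $i$. The only points of $\mathcal D_*$ with a coordinate of magnitude one are the signed basis vectors, so $\mathbf G\mathbf e_j=\pm\mathbf e_i$. The same argument applies to $\mathbf G^{-1}$.

For every relation $\mathbf G\mathbf e_j=\pm\mathbf e_i$, delete row $i$ and column $j$ of $\mathbf G$. Suppose that a submatrix $\mathbf G_0$ of order $n\ge1$ remains. The deleted columns vanish on the remaining rows, so $\mathbf G_0^{-1}$ is the corresponding submatrix of $\mathbf G^{-1}$. All remaining columns come from the box. Thus the entries in row $a$ of both $\mathbf G_0$ and $\mathbf G_0^{-1}$ are bounded in magnitude by $x_a=(2a)^{-1/2}$.

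Put $\mathbf X=\operatorname{diag}(x_1,\dots,x_n)$ and $\mathbf F=\mathbf X^{-1/2}\mathbf G_0\mathbf X^{1/2}$. The $(a,b)$ entries of both $\mathbf F$ and $\mathbf F^{-1}$ have square at most $x_ax_b$.

Let $t=\lfloor n/4\rfloor$. Delete the first $t$ rows and columns of $\mathbf F$ and $\mathbf F^{-1}$ to obtain $\mathbf F_1$ and $\mathbf F_2$. The product $\mathbf F_1\mathbf F_2$ differs from $\mathbf I_{n-t}$ by a matrix of rank at most $t$. It fixes a subspace of dimension at least $n-2t$, so its nuclear norm satisfies

$$n-2t\le\|\mathbf F_1\mathbf F_2\|_*\le\|\mathbf F_1\|_F\|\mathbf F_2\|_F\le\Big(\sum_{a=t+1}^nx_a\Big)^2. \tag{9}$$

By convexity, the sum is at most $\int_{t+1/2}^{n+1/2}(2u)^{-1/2}\,du=\sqrt{2n+1}-\sqrt{2t+1}$. The square of this bound is

$$n-2t-\tfrac12+\tfrac12\big(\sqrt{2n+1}-\sqrt{8t+4}\big)^2.$$

Since $|(2n+1)-(8t+4)|\le3$, the difference of square roots has magnitude at most $3/(\sqrt3+2)<1$. This contradicts (9).

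Hence $\mathbf G$ is a signed permutation and $\mathcal D_*$ is identifiable. Its squared radius is at least $\sum_{i\le p}1/(2i)\ge\frac12\ln p$.

*Upper bound:* Let $\mathcal D$ be identifiable and $\mathbf x\in\mathcal D$. After relabeling the sources, assume $x_1\ge\dots\ge x_p\ge0$, and put $\Sigma(n)=\sum_{i\le n}x_i$. We claim that for every $\epsilon>0$ there is a constant $C_\epsilon$ such that

$$\Sigma(n)\le\varphi(n):=(1+\epsilon)\sqrt{2n}+C_\epsilon,\qquad n\le p. \tag{10}$$

By (F2), this gives $\|\mathbf x\|_2^2\le\frac12(1+\epsilon)^2\ln p+O_\epsilon(1)$, as required.

Choose $k$ with $(1+\epsilon)\sqrt k/(\sqrt k+2)\ge1+\epsilon/2$. Suppose that $n$ is the first index violating (10). Since $x_i\le1$, we have $n>C_\epsilon$. Thus $h_0=n/(k+1)$ can be made as large as needed by the choice of $C_\epsilon$.

Interpolate $\Sigma$ linearly. Concavity of $\varphi$ gives $\Sigma\le\varphi$ on $[0,n-1]$. Put $y_a=x_{\lceil ah_0\rceil}$ for $1\le a\le k$. For $0\le b<k$,

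$$
\begin{aligned}
h_0\sum_{a>b}y_a&\ge\Sigma(n)-\Sigma((b+1)h_0)\\
&\ge(1+\epsilon)\sqrt{2h_0}\,\big(\sqrt{k+1}-\sqrt{b+1}\big)\\
&\ge(1+\epsilon/2)\sqrt{2h_0}\,\big(\sqrt k-\sqrt b\big).
\end{aligned}
$$

Define capacities $c_{ij}=h_0y_iy_j/(1+\epsilon)$. The $y_a$ are nonincreasing. Hence any index sets $\mathcal I$ and $\mathcal J$ of sizes $k-b$ and $k-b'$ satisfy

$$
\begin{aligned}
\sum_{i\in\mathcal I,\,j\in\mathcal J}c_{ij}&\ge2(\sqrt k-\sqrt b)(\sqrt k-\sqrt{b'})\\
&=k-b-b'+(\sqrt k-\sqrt b-\sqrt{b'})^2\ \ge\ |\mathcal I|+|\mathcal J|-k.
\end{aligned} \tag{11}
$$

By the max-flow min-cut theorem, (11) guarantees a doubly stochastic $\mathbf B$ with $B_{ij}\le c_{ij}$. The first inequality of (11), applied to singletons, also gives $c_{ij}\ge1/(2k)$.

Apply Lemma 4 with $\gamma=\epsilon/(2k)$. The squared entries in block $(a,b)$ of the resulting $\mathbf Q$ are at most $y_ay_b$. For large $h_0$ they are also less than one, so $\mathbf Q$ is not monomial.

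Let $\mathbf Y=\operatorname{diag}(y_1,\dots,y_k)\otimes\mathbf I_h$ and

$$\mathbf G=\big(\mathbf Y^{1/2}\mathbf Q\mathbf Y^{-1/2}\big)\oplus\mathbf I.$$

In the leading part of both $\mathbf G$ and $\mathbf G^{-1}$, a row $i$ belonging to block $a$ has entries of magnitude at most $y_a$. Since $i\le ah\le ah_0$, we have $y_a\le x_i$. Both matrices therefore have their columns in $\mathcal D$, contradicting Lemma 1(a). This proves (10). ∎

### B. The Limit of the Volume Ratio

**Theorem 5:** The supremum of $\rho(\mathcal D)^2$ over domains on which (1) is exact is $\frac1e\ln p+O(1)$. The same holds if only convex domains are allowed.

*Proof:* For the lower bound, let $b_1=1$ and $b_i^2=(i-1)^{i-1}/i^i$ for $i\ge2$. This sequence is nonincreasing, with $b_i^2\ge1/(ei)$ and $\prod_{i\le n}b_i=n^{-n/2}$. Let $\mathcal V$ be the box $|s_i|\le(1-1/p)b_i$.

Consider a matrix with $n\ge1$ columns in $\mathcal V$ and the others among $\pm\mathbf e_j$. Its determinant is zero or, up to sign, an $n\times n$ minor of those $n$ columns. Hadamard's inequality, applied to the rows of this minor, bounds its magnitude by $(1-1/p)^n<1$. By Lemma 2(b), the criterion is exact on $\mathbf{Co}(\mathcal B_1\cup\mathcal V)$. This domain has squared radius at least $(1-1/p)^2(\ln p)/e$.

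For the upper bound, let the criterion be exact on $\mathcal D$. Take $\mathbf x\in\mathcal D$, nonnegative and nonincreasing after relabeling, and disregard its zero entries. For a Hadamard order $h$, the matrix $\operatorname{diag}(x_1,\dots,x_h)\mathbf\Omega_h\oplus\mathbf I$ has its columns in $\mathcal D$. Lemma 1(b) gives $\prod_{i\le h}x_i^2\le h^{-h}$.

Given $n$, take the largest $h\le n$ that equals $1$ or has the form $4m^4$. Then $\ln(n/h)=O(n^{-1/4})$. Since $\mathbf x$ is nonincreasing,

$$\sum_{i\le n}\ln x_i^2\le-n\ln h\le\psi(n):=-n\ln n+C'n^{3/4}$$

for an absolute constant $C'>0$. The function $\psi$ is concave and $\psi(0)=0$. Applying (F2) to the exponential gives

$$\|\mathbf x\|_2^2\le\sum_{i=1}^pe^{\psi(i)-\psi(i-1)}=\sum_{i=1}^p\frac{1+O(i^{-1/4})}{ei}=\frac{\ln p}{e}+O(1).\qquad∎$$

## V. Examples

### A. Compressible Sources

For $0<c<1$, enlarge $\mathcal B_1$ by all vectors whose $i$-th largest magnitude is at most $c/i$ for every $i$. The added vectors have largest squared norm $c^2\sum_{i\le p}i^{-2}$.

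If $c\le\sqrt6/\pi$, Lemma 2(a) shows that the criterion is exact in every dimension. If $c>\sqrt6/\pi$, Theorem 3 shows that the domain is not identifiable for large $p$. Hadamard blocks do not detect this transition, because none of these domains contains a flat unit vector with two or more nonzero entries.

### B. Sources With Ordered Amplitude Limits

For $0<c<1$, enlarge $\mathcal B_1$ instead by the single box $|s_i|\le c/\sqrt i$. There are three regimes.

| Range of $c$ | Behavior |
|---|---|
| $c<1/\sqrt e$ | The criterion is exact for every $p$. |
| $1/\sqrt e<c\le1/\sqrt2$ | The domain is identifiable for every $p$, but the criterion is not exact for large $p$. |
| $c>1/\sqrt2$ | The domain is not identifiable for large $p$. |

TABLE II: Regimes for ordered amplitude limits.

The first row follows from the determinant estimate in the proof of Theorem 5. The other two follow from Theorems 4 and 5.

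## VI. Conclusion

Under local dominance alone, the $\ell_1$-norm ball of SBCA can be enlarged almost to the Euclidean ball. For exchangeable domains, no method can go further by more than a factor tending to one. For general domains, the limiting squared radius is asymptotic to $\frac12\ln p$, and the volume ratio attains only the fraction $2/e$ of it.

Two quantitative questions remain. The rate in Theorem 3 is not shown to be optimal, and its constants are large, so Theorem 1 gives the better bound in practical dimensions. Also, $\mathcal D_*$ is not convex. For convex domains without exchangeability, our results place the leading constant for identifiability between $1/e$ and $1/2$.
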